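\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the complexity of switching linear regression\\ with an overestimated number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching linear regression is NP-hard with two modes and noiseless data, but the instances in the standard proof become trivial once a third mode is allowed. This note asks how many additional modes it takes to make the problem easy. Plain interpolation fits $N$ points in dimension $d$ with $N/d$ modes. We show that this cannot be improved: for every fixed $C\geq 2$ and $N=d^C$, it is NP-hard under randomized reductions to decide whether two modes fit all the data or no linear model fits more than $d$ points. A similar gap holds for noisy data in general position.
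\end{abstract}

\section{Introduction}
\label{sec:intro}

In switching regression, each output is produced by one of several unknown linear models, and the data do not say which one. Writing $[n]=\{1,\dots,n\}$, the problem studied by Lauer \cite{Lauer16} is the following, where the loss $\ell(e)$ is a strictly increasing function of $|e|$ with $\ell(0)=0$.

\begin{problem}[Switching linear regression]\label{pb:min}
Given $N$ points $(\g x_i,y_i)\in\QR^d\times\QR$ and a number of modes $n\in[2,N/d]$, minimize
\begin{equation}\label{eq:cost}
	\frac1N\sum_{i=1}^N\ \min_{j\in[n]}\ \ell(y_i-\g w_j^T\g x_i)
\end{equation}
over $\g w_1,\dots,\g w_n\in\QR^d$.
\end{problem}

Say that $\g w$ \emph{fits} $(\g x,y)$ if $\g w^T\g x=y$. The two ends of the range of $n$ are well understood. For $n=N/d$, the cost \eqref{eq:cost} is brought to zero by interpolation, provided the data are split into groups of $d$ points with linearly independent regressors. For $n=2$, deciding whether it can be brought to zero is NP-hard \cite{Lauer16,Yi14}. However, the instances of \cite{Lauer16} have only $N=2d+1$ points, so that the two ends coincide, and three obvious models always fit them. The setting of interest in \cite{Lauer16} is instead that of $N$ much larger than $d$, which leaves a wide range of $n$ in between. Hence our question: \emph{given many data generated by two modes, how many modes does a polynomial-time algorithm need in order to fit them?}

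There is a good reason to hope for an answer that is polynomial in $d$ and independent of $N$. Two-mode data satisfy the quadratic equation
\begin{equation}\label{eq:quadric}
	(y-\g w_1^T\g x)(y-\g w_2^T\g x)=0,
\end{equation}
whereas $(d+1)(d+2)/2$ generic points satisfy no homogeneous quadratic equation. Beyond this size, linear algebra tells two-mode data from generic data, and the algebraic method \cite{Vidal03} recovers both modes whenever the equation is unique.

We show that the hope is nevertheless unfounded. For $N$ equal to any fixed power of $d$, the answer is exactly $N/d$ unless NP$\,\subseteq\,$BPP. It is even hard to find one model that fits $d+1$ points.

Minimizing the number of modes is the MIN PFS problem of Amaldi and Mattavelli \cite{Amaldi02}, who proved it NP-hard, and it underlies the bounded-error approach to hybrid system identification \cite{Bemporad05}. The hardness results we know for two modes \cite{Lauer16,Yi14} or two hyperplanes \cite{Bentert26} separate two from three. Much larger gaps are known for a \emph{single} model with outliers \cite{Feige06,Guruswami09} and for the related search for a sparse vector in a subspace \cite{Bhattiprolu24}, for which Hair and Sahai \cite{Hair26} recently obtained an almost linear factor. In these results the outliers are not required to follow a second model. A second mode could interpolate up to $d$ of them, but this cannot give hardness for $N\geq d^2$, since $d+1$ random points then avoid all the outliers with constant probability. To our knowledge, no gap of $d$ or more between the true and the allowed numbers of modes was known for two-mode data.

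Section~\ref{sec:nphard} states the result and derives it from the existence of a hard distribution, which is built in Sect.~\ref{sec:construction}. Section~\ref{sec:noise} extends it to noisy data that satisfy the general position assumption of \cite{Lauer16}.

\section{NP-hardness}
\label{sec:nphard}

We call a problem NP-hard under randomized reductions if a randomized polynomial-time algorithm maps every Boolean formula $\Phi$, with probability at least $2/3$, to an instance whose answer tells whether $\Phi$ is satisfiable. A polynomial-time algorithm for such a problem would imply NP$\,\subseteq\,$BPP. Formulas can be padded, so their size $|\Phi|$ is always assumed to be large enough.

\begin{problem}[Two modes or $N/d$ modes]\label{pb:gap}
Given $N=d^C$ points of $\QR^d\times\QR$, split into $N/d$ groups of $d$ points with linearly independent regressors, and the promise that one of the following holds, decide which one:
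\begin{itemize}
\item[(i)] there are $\g w_1,\g w_2\in\QR^d$ such that every point is fitted by $\g w_1$ or $\g w_2$;
\item[(ii)] no $\g w\in\QR^d$ fits more than $d$ points.
\end{itemize}
\end{problem}

\begin{theorem}\label{thm:main}
For every fixed integer $C\geq2$, Problem~\ref{pb:gap} is NP-hard under randomized reductions.
\end{theorem}

The groups always provide an exact fit with $N/d$ modes, and in case (ii) fewer modes are not enough. Thus the gap in Theorem~\ref{thm:main} is the largest possible.

\begin{corollary}\label{col:search}
Fix $C\geq2$. Unless {\rm NP}$\,\subseteq\,${\rm BPP}, no randomized polynomial-time algorithm can find, for all data as in case (i) of Problem~\ref{pb:gap}, a vector that fits $d+1$ points. In particular, none can bring \eqref{eq:cost} to zero with $n<N/d$ modes.
\end{corollary}
\begin{proof}
Running such an algorithm for its allotted time and checking its output decides Problem~\ref{pb:gap}. In an exact fit with $n<N/d$ modes, some mode fits more than $d$ points.
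\end{proof}

Theorem~\ref{thm:main} follows from the next statement, whose proof is the subject of Sect.~\ref{sec:construction}.

\begin{proposition}\label{prop:dist}
For every fixed integer $\gamma\geq1$, a randomized polynomial-time algorithm maps a formula $\Phi$ to a polynomially bounded integer $u\geq|\Phi|$ and a polynomial-time sampler of a distribution $\mu$ on $\QR^u\times\QR$ with the following properties.
\begin{itemize}
\item[(a)] If $\Phi$ is satisfiable, there are two vectors such that every point in the support of $\mu$ is fitted by one of them.
\item[(b)] If $\Phi$ is unsatisfiable then, with probability $1-o(1)$, the distribution is such that every $\g w\in\QR^u$ fits a point drawn from $\mu$ with probability at most $u^{-\gamma}$.
\end{itemize}
\end{proposition}

Two standard facts are used throughout.
\begin{itemize}
\item[(F1)] If $r$ events are revealed in turn and each has probability at most $\pi$ given the past, then the probability that at least $h$ of them occur is at most $2^r\pi^h$.
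\item[(F2)] (Schwartz--Zippel) A nonzero polynomial of degree $h$ vanishes with probability at most $h/B$ when its variables are independent and uniform in $[B]$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:dist} with $\gamma=4C+1$. Set $d=u^2$, $N=d^C$ and $\rho=u^{-\gamma}=1/(uN^2)$.

\emph{Sampling.} Draw $2N$ independent points from $\mu$. Suppose that the bound in (b) holds, fix $2u$ of the indexes, and impose the corresponding equations $\g w^T\g x_i=y_i$ one at a time. If they have a common solution, the solution set stays nonempty and shrinks at most $u$ times. So at least $u$ of the equations hold on the whole nonempty solution set of their predecessors. Given the predecessors, this happens with probability at most $\rho$, by (b) applied to one of their solutions. By (F1) and a union bound, the probability that some vector fits $2u$ of the $2N$ points is at most
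\begin{equation}\label{eq:sample}
	(2N)^{2u}\,2^{2u}\rho^{u}=(16/u)^u=o(1).
\end{equation}

\emph{Grouping.} Let $E$ be the span of the regressors, and try to extract greedily $N/d$ disjoint sets of points whose regressors are bases of $E$. If this fails, the regressors not yet extracted span a smaller space. In that case, discard the extracted points, of which there are at most $uN/d$, and start again. There are at most $u$ failures, so at most $u^2N/d=N$ points are discarded in all. Upon success, complete each basis to a group of $d$ points with remaining points, and drop the others. Replace the regressors by their coordinates in a basis of the final $E$, which does not change the sets of points that a vector can fit. This gives $X\in\QR^{N\times d_1}$ with $d_1\leq u$ and $\g y\in\QR^N$, and the rows of $X$ in each group have rank $d_1$.

\emph{Padding.} Append to $X$, one by one, $d-d_1$ columns with independent entries uniform in $[B]$, where $B=N^{d+4}$. On a group, the columns already present span a proper subspace of $\QR^d$. On a set $I$ of $d+1$ rows, these columns and $\g y_I$ span a proper subspace of $\QR^{d+1}$. By (F2), every new column avoids all these subspaces, except with total probability at most $d(N+N^{d+1})/B=o(1)$. Then the regressors in each group are linearly independent. Moreover, if $\g y_I$ is outside the column space of $X_I$, it stays outside as the columns are added.

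If $\Phi$ is satisfiable, the two models of (a), extended by zeros, show that (i) holds. Otherwise, since $d+1\geq 2u$, \eqref{eq:sample} shows that with probability $1-o(1)$ every $\g y_I$ is outside the column space of $X_I$, and (ii) holds.
\end{proof}

\begin{remark}
In case (i), by \eqref{eq:quadric}, solving a linear system yields $\g a$ and $M$ such that $y_i^2-y_i\,\g a^T\g x_i+\g x_i^TM\g x_i=0$ for all $i$. So two \emph{algebraic} functions of $\g x$ that explain all the data are easy to find, although $N/d-1$ linear ones are not.
\end{remark}

\section{Construction of the hard distribution}
\label{sec:construction}

We encode $\Phi$ as a system of constraints. A data point will stand for a pair $(F,G)$ of functions of the assignment such that $FG=0$, and a model for a pair of linear forms applied to $F$ and $G$. A satisfying assignment then gives two modes: evaluate $F$, or evaluate $G$. When $\Phi$ is unsatisfiable, we need every available form to be nonzero on almost all the $F$'s and on almost all the $G$'s. The difficulty is to make the exceptional probability smaller than any fixed inverse power of the dimension, for $F$ and $G$ at once.

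\subsection{Linear forms in place of assignments}

We start from the low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra. It allows alphabets of size $2^{\log^\beta m}$ for any $\beta<1$, and we take $\beta=1/2$.

\begin{proposition}[From \cite{DFKRS11}]\label{prop:pcp}
There are an integer $\kappa$ and a polynomial-time algorithm that maps $\Phi$ to a system of $m\geq|\Phi|$ constraints, each on at most $\kappa$ variables, over an alphabet of size $Q$ with $\log Q=\Theta(\sqrt{\log m})$. If $\Phi$ is satisfiable, some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than $2m/Q$ of them.
\end{proposition}

Following the sampling idea of Zuckerman \cite{Zuckerman96}, draw $m^2$ \emph{blocks}, each made of $t=\lceil 2\log(8m)/\log Q\rceil$ independent uniform constraints. A block falls inside a given set of at most $m/\sqrt Q$ constraints with probability at most $Q^{-t/2}\leq1/(8m)$. Hence, except with probability $2^m\binom{m^2}{m}(8m)^{-m}\leq(3/4)^m$,
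\begin{equation}\label{eq:sampler}
	\text{every set of at most $m/\sqrt Q$ constraints contains fewer than $m$ blocks.}
\end{equation}

A \emph{label} $\sigma$ of a block $b$ is an assignment of the variables that occur in $b$. It is \emph{rejecting} if it violates a constraint of $b$. The \emph{indicator} $e_{b,\sigma}$ is the function of the full assignment that equals $1$ if the assignment extends $\sigma$, and $0$ otherwise. Note that $e_{b,\sigma}^2=e_{b,\sigma}$ and $\sum_\sigma e_{b,\sigma}=1$. Since $Q^t\leq 64m^2Q\leq m^3$, there are at most $m^c$ indicators, where $c=3\kappa+2$ is an absolute constant.

Let $\V_j$ be the rational span of the products of $j$ indicators. Then
$$
	1\in\V_j\subseteq\V_{j+1},\qquad \V_i\V_j\subseteq\V_{i+j},\qquad \dim\V_j\leq m^{cj}.
$$
For fixed $j$, linear algebra in $\V_j$ takes polynomial time. Indeed, single out a symbol $0$ of the alphabet. The indicator functions of the partial assignments that do not use $0$ form a basis of all functions, and a product of $j$ indicators expands into at most $Q^{\kappa tj}\leq m^{3\kappa j}$ of them.

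Fix a positive multiple $k$ of $4$, to be chosen in Sect.~\ref{sec:amplify} independently of $m$. All estimates below are for $m$ large enough in terms of $k$. A linear form $\Lambda:\V_{6k}\to\QR$ is \emph{admissible} if
$$
	\Lambda(e_{b,\sigma}\psi)=0\quad\text{for every block $b$, every rejecting label $\sigma$ of $b$ and every $\psi\in\V_{6k-1}$}.
$$
Evaluation at a satisfying assignment is admissible. Such forms are a signed version of the Sherali--Adams relaxation \cite{Sherali90}, and signed weights on the labels of a PCP go back to \cite{Arora97,DKRS03}.

In Lemmas~\ref{lem:active}--\ref{lem:amplify}, we assume that $\Phi$ is unsatisfiable, that \eqref{eq:sampler} holds and that $\Lambda$ is admissible. Set $L=\lceil\log^4 m\rceil$. Given $p\in\V_{6k-2}$, a label $\sigma$ of $b$ is \emph{$p$-active} if $\Lambda(p\,e_{b,\sigma}\,e')\neq0$ for some indicator $e'$, called a witness. A block is \emph{$p$-poor} if it has fewer than $L$ $p$-active labels.

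\begin{lemma}\label{lem:active}
Let $p\in\V_{6k-2}$ with $\Lambda(p)\neq0$. Then every block has a $p$-active label, and at most a fraction $1/m$ of the blocks are $p$-poor.
\end{lemma}
\begin{proof}
Call a label $\sigma$ of $b$ \emph{charged} if $\Lambda(p\,e_{b,\sigma})\neq0$. Every block has a charged label, since $\sum_\sigma\Lambda(p\,e_{b,\sigma})=\Lambda(p)$. A charged label is not rejecting, and it is $p$-active with its own indicator as a witness.

For a variable $v$, let $A_v$ be the set of values given to $v$ by the charged labels of all the blocks. Suppose that $v$ occurs in $b$ and that $a\in A_v$ is given by the charged label $\sigma'$ of $b'$. Multiplying the identity
$$
	e_{b',\sigma'}=\sum_{\sigma:\ \sigma(v)=a}e_{b,\sigma}\,e_{b',\sigma'}
$$
by $p$ and applying $\Lambda$ shows that $b$ has a $p$-active label with $\sigma(v)=a$. Therefore $|A_v|<L$ for every variable $v$ of a $p$-poor block.

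Now give each variable $v$ an independent uniform value in $A_v$, or an arbitrary value if $A_v$ is empty. Consider a constraint of a $p$-poor block. With probability at least $L^{-\kappa}$, its variables agree with a fixed charged label of that block, and it is then satisfied. By Proposition~\ref{prop:pcp}, at most $2mL^\kappa/Q\leq m/\sqrt Q$ constraints occur in $p$-poor blocks. By \eqref{eq:sampler}, fewer than $m$ of the $m^2$ blocks are $p$-poor.
\end{proof}

\subsection{Two random functions with zero product}

Draw independent uniform blocks $b_1,\dots,b_k$. For every $j\in[k]$ and every label $\sigma$ of $b_j$, draw an independent uniform sign $s_j(\sigma)\in\{-1,+1\}$. Define the \emph{random pair} $(f,g)$ by
\begin{equation}\label{eq:pair}
	f=\sum_{j=1}^k\sum_\sigma s_j(\sigma)\,e_{b_j,\sigma}\in\V_1,
	\qquad
	g=\sum_{\substack{\sigma_1,\dots,\sigma_k:\\ \sum_j s_j(\sigma_j)=0}}\ \prod_{j=1}^k e_{b_j,\sigma_j}\in\V_k .
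\end{equation}
The function $g$ equals $1$ where $f$ vanishes and $0$ elsewhere, so $fg=0$.

\begin{lemma}\label{lem:pair}
Let $p\in\V_{3k}$ with $\Lambda(p)\neq0$. Each of the following events has probability at most $\delta=m^{-k/4}$:
\begin{itemize}
\item[(a)] $\Lambda(pf\psi)=0$ for all $\psi\in\V_2$;
\item[(b)] $\Lambda(pg\psi)=0$ for all $\psi\in\V_{2k}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:active}, the probability that all $k$ blocks are $p$-poor is at most $m^{-k}$. Otherwise, some $b_j$ has distinct $p$-active labels $\sigma^1,\dots,\sigma^L$, with witnesses $e'_1,\dots,e'_L$. For $\psi_l=e_{b_j,\sigma^l}\,e'_l$, we have $\Lambda(p\psi_l)\neq0$ and
$$
	\Lambda(pf\psi_l)=s_j(\sigma^l)\,\Lambda(p\psi_l)+R_l,
$$
where $R_l$ does not depend on $s_j$. Given the $s_i$ with $i\neq j$, this quantity vanishes for at most one value of $s_j(\sigma^l)$. So the event (a) has probability at most $m^{-k}+2^{-L}\leq\delta$.

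(b) We first use the blocks to build a tree of label sequences, and then use the signs to find a leaf whose signs sum to zero.

\emph{The tree.} Every node $\nu$ at depth $j$ carries a function $p_\nu\in\V_{3k+2j}$ with $\Lambda(p_\nu)\neq0$, and the root carries $p$. Once depth $j-1$ is built, reveal $b_j$. Call level $j$ \emph{narrow} if $b_j$ is $p_\nu$-poor for some node $\nu$ at depth $j-1$. For each node $\nu$ at that depth, select by a fixed rule one $p_\nu$-active label of $b_j$ if the level is narrow, and $L$ distinct ones otherwise. Each selected label $\sigma$, with a witness $e'$, gives a child of $\nu$ that carries $p_\nu e_{b_j,\sigma}e'$. We stop at depth $k$.

By Lemma~\ref{lem:active}, the selection is always possible, and a level is narrow with probability at most $L^k/m$ given the past. By (F1), more than $k/4$ levels are narrow with probability at most $2^k(L^k/m)^{k/4+1}\leq\delta/2$. From now on, fix blocks for which at most $k/4$ levels are narrow.

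A leaf with labels $\sigma_1,\dots,\sigma_k$ along its path carries $p\psi$, where $\psi\in\V_{2k}$ is a multiple of $\prod_je_{b_j,\sigma_j}$. If $\sum_js_j(\sigma_j)=0$, then $g\psi=\psi$ and $\Lambda(pg\psi)\neq0$. It is thus enough to show that such a leaf exists with probability at least $1-\delta/2$ over the signs.

\emph{A sunflower of leaves.} We use the classical argument for sunflowers \cite{Erdos60}. Take a largest set $Y\subseteq[k]$ of levels at which labels can be prescribed so that at least a fraction $L^{-|Y|/2}$ of the leaves agree with the prescription. The empty set qualifies, so $Y$ exists. Let $S$ be the set of agreeing leaves. A uniform leaf is obtained by choosing a uniform child at each level, so their fraction is at most $L^{-(|Y|-k/4)}$. Hence $|Y|\leq k/2$.

By maximality, any given label at a level outside $Y$ is used by fewer than $|S|/\sqrt L$ leaves of $S$. Repeatedly pick a remaining leaf of $S$ and remove all leaves that share a label with it at some level outside $Y$. Each pick removes at most $k|S|/\sqrt L$ leaves. We thus obtain at least $\sqrt L/k$ leaves that agree on $Y$ and pairwise differ at every other level.

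Condition on the signs of the prescribed labels. Their sum has absolute value at most $|Y|\leq k-|Y|$, and it has the parity of $k-|Y|$ since $k$ is even. So the other $k-|Y|$ signs of a picked leaf cancel it with probability at least $2^{-k}$, independently for the different picked leaves. They all fail with probability at most $\exp(-2^{-k}\sqrt L/k)\leq\delta/2$.
\end{proof}

\subsection{Amplification}
\label{sec:amplify}

Increasing $k$ in Lemma~\ref{lem:pair} is not enough, because $\delta$ remains a fixed power of the dimension $m^{O(k)}$. Nor does it help to combine independent copies of $f$ linearly: their common zero set is described by a product of copies of $g$, which is lost as soon as one factor is. We use instead an imbalance in \eqref{eq:pair}. The two functions obey the same bound $\delta$, but a product of $k$ copies of $f$ lies in the same space as a single $g$.

Given $\gamma$, set $\tau=28c\gamma$, and choose the multiple $k>\tau$ of $4$ so that
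$$
	2k^{2\tau}(1-2^{-\tau})^{k-\tau}<1.
$$
By a union bound, as in Erd\H{o}s' construction of tournaments without small dominating sets \cite{Erdos63}, a uniformly random $T\in\{0,1\}^{k\times k}$ has the following property with positive probability: for all $I,J\subseteq[k]$ of size at most $\tau$,
\begin{equation}\label{eq:tournament}
	\exists\, i\notin I\ \ \forall j\in J,\ T_{ij}=0
	\qquad\text{and}\qquad
	\exists\, j\notin J\ \ \forall i\in I,\ T_{ij}=1.
\end{equation}
Fix such a matrix. Draw $2k$ independent random pairs $(f_i,g_i)$ and $(f'_j,g'_j)$, $i,j\in[k]$, and define
\begin{equation}\label{eq:terms}
	F_i=g_i\prod_{j:\ T_{ij}=1}f'_j\in\V_{2k},
	\qquad
	G_j=g'_j\prod_{i:\ T_{ij}=0}f_i\in\V_{2k}.
\end{equation}
The product $F_iG_j$ contains $f'_jg'_j$ if $T_{ij}=1$ and $f_ig_i$ if $T_{ij}=0$. Therefore
\begin{equation}\label{eq:zero}
	F_iG_j=0\quad\text{for all } i,j\in[k].
\end{equation}
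Families of conflicting terms that no small set can hit are a known device in Boolean function complexity, see \cite{Balodis21}. Here they raise $\delta$ to the power $\tau$, while the degree only goes from $k$ to $2k$.

\begin{lemma}\label{lem:amplify}
Suppose that $\Lambda(1)\neq0$. With probability at least $1-\delta^\tau/2$, there are $i\in[k]$ and $\psi\in\V_{4k}$ such that $\Lambda(F_i\psi)\neq0$. The same statement holds for the $G_j$'s.
\end{lemma}
\begin{proof}
We maintain functions $p_1,\dots,p_k$ with $\Lambda(p_i)\neq0$, all initially equal to $1$. Reveal $f'_1,\dots,f'_k$ in turn. Call $j$ \emph{bad} if, for some $i$, we have $\Lambda(p_if'_j\psi)=0$ for all $\psi\in\V_2$. If $j$ is bad, change nothing. Otherwise, for every $i$ with $T_{ij}=1$, replace $p_i$ by $p_if'_j\psi$, with $\psi\in\V_2$ chosen so that $\Lambda$ does not vanish on this product. The $p_i$'s stay in $\V_{3k}$. By Lemma~\ref{lem:pair}(a), each $j$ is bad with probability at most $k\delta$ given the past. Let $J$ be the set of bad indexes.

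Next reveal $g_1,\dots,g_k$, which are independent of the final $p_i$'s. Let $I$ be the set of $i$ such that $\Lambda(p_ig_i\psi)=0$ for all $\psi\in\V_{2k}$. By Lemma~\ref{lem:pair}(b), each $i$ is in $I$ with probability at most $\delta$ given the past.

By (F1), both $I$ and $J$ have size at most $\tau$, except with probability at most $2^{k+1}(k\delta)^{\tau+1}\leq\delta^\tau/2$. Then \eqref{eq:tournament} gives an $i\notin I$ such that no $j$ with $T_{ij}=1$ is bad. For this $i$, we have $p_ig_i=F_i\psi_1$ with $\psi_1\in\V_{2k}$, and $\Lambda(F_i\psi_1\psi_2)\neq0$ for some $\psi_2\in\V_{2k}$.

The proof for the $G_j$'s exchanges the two families of pairs and uses the second half of \eqref{eq:tournament}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Build the constraints, draw the blocks and set $u=2m^{6ck}$. Let $\mathcal W$ be the affine space of pairs $(\Lambda_1,\Lambda_2)$ of admissible forms such that
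$$
	\Lambda_1(1)+\Lambda_2(1)=1.
$$
If $\mathcal W$ is empty, then $\Phi$ is unsatisfiable, and we let $\mu$ be concentrated on $(\g 0,1)$, which no vector fits. Otherwise, since $\dim\mathcal W\leq u$, we can compute a surjective affine map $\g w\mapsto(\Lambda_1^{\g w},\Lambda_2^{\g w})$ from $\QR^u$ to $\mathcal W$.

To sample a point, draw the functions \eqref{eq:terms} and form
$$
	F=\sum_{i,\psi}\alpha_{i,\psi}F_i\psi,\qquad G=\sum_{j,\psi}\beta_{j,\psi}G_j\psi,
$$
where $\psi$ runs over the products of $4k$ indicators and all the coefficients are independent and uniform in $[2^m]$. Both functions lie in $\V_{6k}$. Output the point $(\g x,y)$ defined by
\begin{equation}\label{eq:point}
	\g w^T\g x-y=\Lambda_1^{\g w}(F)+\Lambda_2^{\g w}(G)\quad\text{for all }\g w\in\QR^u.
\end{equation}
This takes polynomial time, as $k$ is a constant.

If $\Phi$ is satisfiable, let $\Lambda$ be the evaluation at a satisfying assignment. The pairs $(\Lambda,0)$ and $(0,\Lambda)$ are in $\mathcal W$, and are thus the images of two vectors $\g w_1$ and $\g w_2$. By \eqref{eq:zero} we have $FG=0$, so $\Lambda(F)=0$ or $\Lambda(G)=0$. By \eqref{eq:point}, one of $\g w_1$ and $\g w_2$ fits the point. This proves (a).

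If $\Phi$ is unsatisfiable and \eqref{eq:sampler} holds, fix $\g w$. At least one of $\Lambda_1^{\g w}(1)$ and $\Lambda_2^{\g w}(1)$ is nonzero. By Lemma~\ref{lem:amplify}, except with probability $\delta^\tau/2$, the right-hand side of \eqref{eq:point} is a nonzero linear form in the coefficients $\alpha_{i,\psi}$ and $\beta_{j,\psi}$. By (F2), $\g w$ fits the point with probability at most
$$
	\delta^\tau/2+2^{-m}\leq\delta^\tau=m^{-7ck\gamma}\leq u^{-\gamma}.
$$
This proves (b).
\end{proof}

\section{Noisy data in general position}
\label{sec:noise}

The exact algorithm of \cite{Lauer16} works under the following assumption, which a large noiseless data set cannot satisfy.

\begin{assumption}\label{ass:gp}
Any $d+1$ of the $\g x_i$'s are affinely independent, and so are any $d+2$ of the points $[\g x_i^T,y_i]^T$.
\end{assumption}

\begin{theorem}\label{thm:noise}
Fix an integer $C\geq2$. Given $N=d^C$ points satisfying Assumption~\ref{ass:gp}, it is NP-hard under randomized reductions to distinguish between the following cases:
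\begin{itemize}
\item[(i$'$)] there are $\g w_1,\g w_2$ such that $\min_{j}|y_i-\g w_j^T\g x_i|\leq2^{-N}$ for all $i$;
\item[(ii$'$)] for every $\g w$, at most $d$ points satisfy $|y_i-\g w^T\g x_i|<1$.
\end{itemize}
\end{theorem}

In the first case, two modes achieve a cost \eqref{eq:cost} of at most $\ell(2^{-N})$. In the second, any $n$ modes have a cost of at least $(1-nd/N)\,\ell(1)$. For the squared loss, for instance, it is therefore hard to come within a factor $2^N$ of the best two-mode cost, even with $N/d-1$ modes.

The proof perturbs the instances of Theorem~\ref{thm:main}. Some care is needed, since a very large $\g w$ could exploit a very small perturbation of the regressors.

\begin{proof}
Let $(X,\g y)$ be an instance of Problem~\ref{pb:gap}, with denominators cleared. Let $B=N^{d+4}$, let $H\geq B$ be an integer bounding the absolute values of the entries, and set $A=(d+1)!\,(2H)^{d+1}$ and $K=5A^22^N$. Draw $\Delta\in[B]^{N\times d}$ and $\g\xi\in[B]^N$ uniformly, and output
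$$
	\tilde X=KX+\Delta,\qquad \tilde{\g y}=4A\,\g y+\g\xi/K .
$$
These numbers have polynomial bit size. Assumption~\ref{ass:gp} asks that at most $2N^{d+2}$ nonzero polynomials of degree at most $d+1$ in $(\Delta,\g\xi)$ do not vanish. By (F2), it holds with probability $1-o(1)$.

In case (i), Cramer's rule lets us choose $\g w_1$ and $\g w_2$ with entries at most $d!\,H^d$ in absolute value. On the points that $\g w_j$ fitted, the error of $4A\g w_j/K$ is then at most $(H+4A^2)/K\leq2^{-N}$. This gives (i$'$).

In case (ii), let $I$ be a set of $d+1$ rows and let $r$ be the rank of $X_I$. Expand the following determinant along its last column:
$$
	P(\theta)=\det[\,\theta X_I+\Delta_I,\ \g y_I\,]=\sum_{i\in I}c_i(\theta)\,y_i .
$$
By multilinearity, $P$ and the cofactors $c_i$ have degree at most $r$ in $\theta$. The absolute values of the coefficients of $P$ sum to at most $A$, and so do those of all the $c_i$'s together.

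The coefficient of $\theta^r$ in $P$ is a polynomial in $\Delta$ of degree at most $d$, and it is not identically zero. To see this, choose $r$ independent columns of $X_I$. By (ii), they remain independent when $\g y_I$ is added. Take $\Delta_I$ to be zero in these $r$ columns, and let its other columns complete the $r+1$ vectors to a basis of $\QR^{d+1}$. Then $P$ is a nonzero multiple of $\theta^r$.

By (F2), with probability $1-o(1)$ this coefficient is a nonzero integer for every $I$. Since $K\geq2A$, it follows that $|P(K)|\geq K^r/2$, while $\sum_i|c_i(K)|\leq AK^r$. Moreover $\sum_ic_i(K)\tilde{\g x}_i=\g 0$, so for every $\g w$
$$
	\sum_{i\in I}c_i(K)\,\bigl(4Ay_i-\g w^T\tilde{\g x}_i\bigr)=4A\,P(K).
$$
Hence $|4Ay_i-\g w^T\tilde{\g x}_i|\geq2$ for some $i\in I$, and then $|\tilde y_i-\g w^T\tilde{\g x}_i|\geq1$. As $I$ is arbitrary, (ii$'$) holds.
\end{proof}

\section{Conclusions}
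\label{sec:discuss}

In the worst case, overestimating the number of modes does not make switching linear regression easier until there are enough modes to interpolate the data. This holds with two true modes, without noise, and with any polynomial number of points, far beyond the $O(d^2)$ points from which the algebraic method succeeds on generic regressors. Three questions remain. Our reductions are randomized, and we do not know whether the same gap follows from P$\,\neq\,$NP alone. In our noiseless instances, the regressors are independent within each group but need not be in general position, and it is open whether general position makes noiseless two-mode data tractable for some polynomial $N$. Finally, the active mode in our instances depends on the regressor, so the case of modes drawn at random, independently of arbitrary regressors, is not covered.

\end{document}
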